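# Asymptotic Limits of Distributed Detection of an Unknown Signal in Gaussian Noise with Colluding Byzantines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian detection of a signal of fixed, known norm $s$ and uniformly random direction in $d$-dimensional white Gaussian noise, as $d\to\infty$. Each of $N\gg d$ sensors sends $b$ bits to a fusion center (FC). Each is Byzantine independently with probability $\alpha$, and the Byzantines collude. For parallel networks with $d^{-1}\ln(N2^b)\to r$, we show that the fraction needed to blind the best possible design is
$$\alpha_{blind}=1-\frac{1}{2\Phi\left(\frac s2\sqrt{1-e^{-2r}}\right)},$$
where $\Phi$ is the standard normal distribution function. Surviving any fixed fraction of Byzantines therefore takes either a number of bits per sensor proportional to $d$ or exponentially many sensors. We also find the limiting optimal error exponent, and its exponential rate of decay in $d$ when the bit rate is too low. With feedback and $N\ge d^2$, the requirement falls on the product $b\ln N$ instead of the sum $b\ln2+\ln N$, and we determine it up to constants depending on $\alpha$ and $s$.

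## I. Introduction

Sensors in a detection network usually compress their observations to a few bits, and some of them may be Byzantine and falsify what they send. Two numbers describe what such a network can do. One is the fraction of Byzantines that blinds the fusion center (FC). The other is the error exponent that remains below this fraction.

Both are understood when the observation law under each hypothesis is known. In [1], Marano, Matta and Tong treated Byzantines that know the true hypothesis, a problem closely tied to Huber's robust test [2]. In [3], Rawat et al. let the Byzantines infer the hypothesis from their own measurements. In [4], Kailkhura, Han, Brahma and Varshney considered the Bayesian problem with independent bit-flipping Byzantines. They obtained the Chernoff information and the blinding fraction $1/2$. With known laws, bandwidth does not limit the blinding fraction, since one bit can preserve the total variation distance between them.

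In applications such as spectrum sensing, however, the waveform to be detected is often unknown, so a sensor does not know which bit to send. Without Byzantines this is a mild handicap: on the order of $d$ one-bit sensors can detect an unknown $d$-dimensional signal of fixed norm [5], [6]. We ask what happens when both difficulties are present.

- What fraction of Byzantines blinds the FC, whatever quantizers and fusion rule are used?
- What error exponent can be guaranteed below that fraction?
- Does feedback from the FC help?

We take white Gaussian noise, a signal of fixed norm, randomly located colluding Byzantines, and $d\to\infty$. For parallel networks, Theorems 1 and 2 answer the first two questions exactly. For $N\gg d$, the blinding fraction depends on the network only through $N2^b$, so an extra bit per sensor counts as much as a doubling of the network. Theorem 3 answers the third question for $N\ge d^2$, up to constants. In some networks, one round of feedback raises the blinding fraction from zero to its value for a known signal.

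The closest earlier results concern discrete distributions. In [7], Cheu, Smith and Ullman showed that a vanishing fraction of users can break noninteractive locally private protocols on large domains. In [8], Acharya, Sun and Zhang proved similar bounds under bit constraints, for an attacker who selects users after seeing their messages. These bounds hold up to constant or logarithmic factors. They give no exact threshold or error exponent, and they do not cover feedback.

Our converse for parallel networks uses the fact that a high-dimensional inner product keeps a Gaussian component under conditioning. Related statements appear in [9]–[11]. Appendix A proves the version we need, using a decomposition in the spirit of [12], [13] and a convex-envelope argument as in [14]. The feedback converse follows the pattern of statistical query lower bounds [15]. The feedback scheme trades list size for accuracy, as in [16].

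## II. Distributed Detection of an Unknown Signal in the Presence of Byzantines

Hypotheses $H_0$ and $H_1$ have priors $P_0,P_1>0$. Let $\gamma_\theta=\mathcal N(\theta,I_d)$. Under $H_0$, the observations $X_1,\dots,X_N$ are i.i.d. with law $\gamma_0$. Under $H_1$, a signal $\theta$ is drawn uniformly from the sphere $\mathbb S$ of radius $s$, and the observations are then i.i.d. with law $\gamma_\theta$. Each sensor is Byzantine independently with probability $\alpha$. We fix $s>0$ and $\alpha\in(0,1/2)$, and put $\beta=\alpha/(1-\alpha)$.

### A. Operation of the Nodes

A $b$-bit quantizer is a Markov kernel $q(u|x)$ from $\mathbb R^d$ to a set of $2^b$ messages, where $b\ge1$. Its output law on input $\gamma_\theta$ is denoted by $q_\theta$. An honest sensor $i$ reports the output of its quantizer $q_i$ over an error-free link. Quantizers may differ between sensors and may depend on a public random seed. Until Section IV-C the network is *parallel*, meaning that they do not depend on other reports.

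The Byzantines may send anything. Our schemes tolerate Byzantines that know everything, including the honest observations. Our attacks use only the hypothesis, the signal, the quantizers and a shared secret seed. They work even if the FC knows the attack strategy. In every lower bound we condition on the public seed.

### B. Performance Criterion

Let $P_E$ be the error probability, maximized over attacks and then minimized over quantizers and fusion rules. The FC is *blind* if $P_E\to\min(P_0,P_1)$. For fixed $d$ and $b$, let $C_d^-$ and $C_d^+$ be the lower and upper limits of $-N^{-1}\ln P_E$ as $N\to\infty$. They play the role of the Chernoff information in [4].

For $\pi\in[0,1]$, the Bayes error of a pair of laws is
$$e_\pi(p_0,p_1)=\int\min\{\pi\,dp_0,(1-\pi)\,dp_1\}.$$
It is 1-Lipschitz in $\pi$, and the total variation distance is $\mathrm{TV}=1-2e_{1/2}$. We write $e_\pi(\mu)$ for the pair $\mathcal N(0,1),\mathcal N(\mu,1)$. For $0<\pi<1$ this is strictly decreasing in $\mu\ge0$. Finally, let
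$$\rho(r)=\sqrt{1-e^{-2r}},\qquad \mu_\alpha=2\Phi^{-1}\Big(\frac1{2-2\alpha}\Big),\qquad \alpha^*(r)=1-\frac1{2\Phi(s\rho(r)/2)}.$$
A Gaussian shift of size $\mu_\alpha$ has total variation $\beta$. Also, $\alpha<\alpha^*(r)$ exactly when $\mu_\alpha<s\rho(r)$.

## III. Closed Form Bounds for a Single Sensor

We first recall Huber's least favorable pair [2] in the form that we use.

**Lemma 1.** *For laws $p_0,p_1,W_0,W_1$, put $Q_j=(1-\alpha)p_j+\alpha W_j$. Then*
$$e_\pi(Q_0,Q_1)\le\min\{\pi,\ 1-\pi,\ \alpha+(1-\alpha)e_\pi(p_0,p_1)\}.\tag{1}$$
*On a finite set, one choice of $W_0,W_1$ gives equality for all $\pi$. If $\mathrm{TV}(p_0,p_1)\le\beta$, this choice has $Q_0=Q_1$.*

*Proof.* The two constant tests and the Bayes test for $(p_0,p_1)$ give (1). If $\mathrm{TV}\le\beta$, then $(1-\alpha)\max(p_0,p_1)$ has mass at most one, and we let $Q_0=Q_1$ dominate it.

Otherwise, there are $a_0,a_1\in(0,1)$ for which $Q_0=(1-\alpha)\max(p_0,a_0p_1)$ and $Q_1=(1-\alpha)\max(p_1,a_1p_0)$ have mass one. The ratio $Q_1/Q_0$ is $p_1/p_0$ clipped to $[a_1,1/a_0]$. If $\pi/(1-\pi)$ lies outside this interval, a constant test is optimal. If it lies inside, the Bayes test for $(p_0,p_1)$ is optimal, and it errs on every Byzantine report. ∎

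The Byzantines can also imitate a target law approximately. Let $p$ be the honest law and $Q$ the target. Taking $W$ proportional to $(Q-(1-\alpha)p)_+$ gives
$$\mathrm{TV}\big((1-\alpha)p+\alpha W,\ Q\big)=\sum_u\big((1-\alpha)p(u)-Q(u)\big)_+.\tag{2}$$

Next, consider a Gaussian shift of size $\mu>\mu_\alpha$. Let $k>0$ be the unique solution of
$$(1-\alpha)\big[\Phi(\mu/2+k)+e^{-\mu k}\Phi(\mu/2-k)\big]=1.$$
With $\varphi=\Phi'$, Huber's pair is
$$g_0(z)=(1-\alpha)\max\{\varphi(z+\mu/2),\,e^{-\mu k}\varphi(z-\mu/2)\},\qquad g_1(z)=g_0(-z).$$
Here $g_1/g_0=e^{\mu\psi(z)}$, where $\psi$ clips $z$ to $[-k,k]$. By symmetry, the Chernoff information of this pair is $-\ln\int\sqrt{g_0g_1}$, which equals
$$C(\alpha,\mu)=-\ln\Big[(1-\alpha)\Big(e^{-\mu^2/8}(2\Phi(k)-1)+2e^{-\mu k/2}\Phi(\mu/2-k)\Big)\Big].\tag{3}$$
It is positive and continuous in $(\alpha,\mu)$. The contaminating part of $g_0$ lies in $\{z\ge k\}$. Hence, for $\xi\sim\mathcal N(0,1)$,
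$$(1-\alpha)\,\mathbb E\,e^{\mu\psi(\xi-\mu/2)/2}+\alpha e^{\mu k/2}=e^{-C(\alpha,\mu)}.\tag{4}$$

The next lemma limits the fraction of signals for which any one quantizer can be informative.

**Lemma 2.** *Let $b\ln2/d\to R\in[0,\infty)$, $S\ge0$, $\pi\in(0,1)$ and $\mu>s\rho(R+S)$. For all large $d$, every $b$-bit quantizer satisfies*
$$\Pr\nolimits_\theta\{e_\pi(q_0,q_\theta)<e_\pi(\mu)\}\le e^{-Sd},$$
*where $\theta$ is uniform on $\mathbb S$.*

*Proof.* See Appendix A. ∎

## IV. Asymptotic Analysis of Optimal Attacks and Defenses

The following bound for the network matches Lemma 2.

**Lemma 3.** *Let $b\ln2/d\to R\in[0,\infty)$, $S\ge0$ and $\mu_\alpha<\mu<s\rho(R+S)$. There are constants $K,c>0$ such that, for all large $d$ and all $N$,*
$$P_E\le e^{Kd}\big(1-e^{-Sd}(1-e^{-c})\big)^N.$$
*If $R>0$, any $c\in(0,C(\alpha,\mu))$ is allowed.*

*Proof.* See Appendix B. ∎

### A. Critical Fraction to Blind the Fusion Center

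**Theorem 1.** *Consider parallel networks with $d\to\infty$, $N/d\to\infty$, $b\ln2/d\to R$ and $\ln N/d\to S$, where $R,S\in[0,\infty)$.*

*(a) If $\alpha>\alpha^*(R+S)$, the FC is blind.*

*(b) If $\alpha<\alpha^*(R+S)$, then $P_E\to0$.*

*Proof.* (a) Under $H_0$, the Byzantines draw a fictitious $\theta$ uniformly from $\mathbb S$. Under $H_1$, they use the true one. Under $H_j$, a Byzantine sensor $i$ reports from the law $W_j$ that Lemma 1 assigns to $(q_{i,0},q_{i,\theta})$. Revealing $\theta$ can only help the FC. Given $\theta$ and the hypothesis, the reports are independent.

Say that sensor $i$ *resolves* $\theta$ if $\mathrm{TV}(q_{i,0},q_{i,\theta})>\beta$. If it does not, its report has the same law under both hypotheses. Choose $S'>S$ with $\mu_\alpha>s\rho(R+S')$. By Lemma 2 with $\pi=1/2$, some sensor resolves $\theta$ with probability at most $Ne^{-S'd}\to0$.

(b) If $S>0$, choose $S'\in[0,S)$ with $\mu_\alpha<s\rho(R+S')$. If $S=0$, take $S'=0$. Lemma 3 gives $P_E\le\exp(Kd-(1-e^{-c})Ne^{-S'd})\to0$. ∎

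As emphasized in [3], [4], real attackers are not told the hypothesis. Here they can do without it.

**Proposition 1.** *If also $N/(d\ln N)\to\infty$, then Theorem 1(a) holds for Byzantines that are told neither the hypothesis nor $\theta$, but pool their own observations.*

*Proof.* Choose $\mu$ with $s\rho(R+S)<\mu<\mu_\alpha$. Put $\tau=2\Phi(\mu/2)-1<\beta$ and $\varepsilon=(\beta-\tau)/2$. As above, with probability tending to one, $\mathrm{TV}(q_{i,0},q_{i,\theta})\le\tau$ for all $i$.

Let $\hat\theta$ be the average observation of the first $\lfloor\alpha N/2\rfloor$ Byzantines. Apart from events of vanishing probability, these sensors exist and $\hat\theta$ is within $\eta=2\sqrt{d/(\alpha N)}$ of the true mean. The estimation error is independent of the Byzantine set and of the honest data. The Byzantines learn the hypothesis by comparing $|\hat\theta|$ with $s/2$.

Under $H_1$, sensor $i$ uses a law $W_i$ with $\beta W_i\ge(q_{i,0}-(1-\varepsilon)q_{i,\hat\theta})_+$. This is possible because the right side has mass at most $\tau+\eta+\varepsilon\le\beta$. Given $(\theta,\hat\theta)$, the reports are independent with laws $Q_i=(1-\alpha)q_{i,\theta}+\alpha W_i$, and
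$$\big((1-\alpha)q_{i,0}-Q_i\big)_+\le\big((1-\varepsilon)q_{i,\hat\theta}-q_{i,\theta}\big)_+.$$
By data processing, and since $\eta^2\ln N\to0$, the right side has mass at most
$$\gamma_{\hat\theta}\{d\gamma_\theta/d\gamma_{\hat\theta}<1-\varepsilon\}\le\Phi(\eta/2-\varepsilon/\eta)=o(1/N).$$
Under $H_0$, the Byzantines draw a fictitious pair $(\theta,\hat\theta)$ with the same joint law and imitate each $Q_i$. By (2), the laws of the report vector under the two hypotheses differ by $o(1)$. ∎

### B. The Optimal Chernoff Information

If $\mu_\alpha\ge s$, no sensor resolves any signal, and the FC is blind for all $b$ and $N$. Otherwise, the solution of $\alpha^*(r)=\alpha$ is
$$r_\alpha=-\tfrac12\ln\big(1-\mu_\alpha^2/s^2\big).$$

**Theorem 2.** *Consider parallel networks with $\mu_\alpha<s$ and $b\ln2/d\to R\in[0,\infty)$. As $d\to\infty$:*

*(a) If $R>r_\alpha$, then $C_d^\pm\to C(\alpha,s\rho(R))$, as given in (3).*

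*(b) If $R\le r_\alpha$, then $C_d^\pm=\exp\big(-(r_\alpha-R)d+o(d)\big)$.*

*Proof.* The lower bounds follow from Lemma 3. For (a), take $S=0$ and let $\mu\uparrow s\rho(R)$. For (b), let $S\downarrow r_\alpha-R$.

For the upper bounds, we use the attack of Theorem 1 and reveal $\theta$. By Blackwell's theorem [17], if one pair of laws has $e_\pi$ at least that of another for every $\pi$, then the first is a garbling of the second. In particular, by Lemma 1, every attacked report is a garbling of a Gaussian shift of size $s$. That shift has Chernoff information $s^2/8$.

(b) If $R=r_\alpha$, the bound $C_d^+\le s^2/8$ suffices. Otherwise, fix $0<S<r_\alpha-R$. By Lemma 2 and Markov's inequality, for at least half of the signals, at most $2Ne^{-Sd}$ sensors resolve $\theta$. The other reports are useless, so $C_d^+\le e^{-Sd}s^2/4$.

(a) Fix $\mu>s\rho(R)$ and $\varepsilon\in(0,\alpha/2)$. Call sensor $i$ *ordinary* for $\theta$ if $e_\pi(q_{i,0},q_{i,\theta})\ge e_\pi(\mu)-\varepsilon$ for all $\pi$. Apply Lemma 2, with a small $S>0$, on a finite grid of priors. It shows that each sensor is ordinary with probability $1-o(1)$, uniformly in its quantizer. So for large $d$ and at least half of the signals, all but $\varepsilon N$ sensors are ordinary.

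Put $\alpha'=\alpha-2\varepsilon$. Since $e_\pi(\mu)\le1/2$,
$$\alpha+(1-\alpha)(e_\pi(\mu)-\varepsilon)\ge\alpha'+(1-\alpha')e_\pi(\mu).$$
By Lemma 1, the attacked report of an ordinary sensor is therefore a garbling of Huber's pair with parameters $(\alpha',\mu)$. The overlap $\int\min(dp_0,dp_1)$ of product laws is at least the product of the overlaps. Chernoff's theorem now gives
$$C_d^+\le C(\alpha',\mu)+\varepsilon s^2/8.$$
Let $d\to\infty$, and then let $\varepsilon\downarrow0$ and $\mu\downarrow s\rho(R)$. ∎

### C. Networks with Feedback

Suppose now that the sensors report once each, in order, and that $q_i$ may depend on all earlier reports. The attack of Theorem 1 can fail here. Its reports leak $\theta$, and the FC can aim later quantizers at it. The next lemma lets the Byzantines hide $\theta$ as well as the hypothesis.

**Lemma 4.** *Let $K_1=\beta^2/(2400s^2)$, $N\ge d^2$ and $b\ln N\le K_1d$. For all large $d$, every $b$-bit quantizer $q$ has a law $W_q$, not depending on $\theta$, such that*
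$$\mathbb E_\theta\sum_u\big(|q_\theta(u)-q_0(u)|-\beta W_q(u)\big)_+\le4/N^2.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *Consider networks with feedback, with $\mu_\alpha<s$, $N\ge d^2$ and $d\to\infty$. There are constants $K_1,K_2>0$, depending only on $\alpha$ and $s$, with the following properties.*

*(a) If $b\ln N\le K_1d$, the FC is blind.*

*(b) If $b\ln N\ge K_2d$, then $P_E\to0$, and one round of feedback suffices.*

*Proof.* (a) Under $H_0$, a Byzantine with quantizer $q$ reports from $W_q$. Under $H_1$, it imitates $(1-\alpha)q_0+\alpha W_q$ as in (2). Couple the two report sequences step by step. The sequence under $H_0$ is independent of $\theta$, and so are its quantizers. By Lemma 4, the first disagreement occurs at any given step with probability at most $4/N^2$. The two laws thus differ by at most $4/N$.

(b) We may assume $b\le d$. Choose $\eta>0$ with $\mu:=s-\eta>\mu_\alpha$. Put $n=\lfloor N/2\rfloor$ and $L=\lceil N^{1/8}\rceil$.

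We use the Vapnik–Chervonenkis (VC) inequality [18]. Over a class of VC dimension $D$, the empirical frequencies of $m$ i.i.d. samples are all within $O(\sqrt{D/m})+t$ of their means, with probability at least $1-e^{-2mt^2}$.

*First round.* Each of $n$ sensors has its own uniformly random orthonormal vectors $v_1,\dots,v_b$ and sends the signs $u_a$ of $\langle v_a,X\rangle$. The FC forms $z=\sum_au_av_a$. Let $\nu_\vartheta$ be the law of an honest $z$ when the mean is $\vartheta$. Then $\nu_0$ is uniform on the sphere of radius $\sqrt b$.

Since $(\ln\Phi)''\ge-1$, we have $\ln2\Phi(x)\ge\sqrt{2/\pi}\,x-x^2/2$. Applying this to the likelihood ratio $\prod_a2\Phi(u_a\langle v_a,\vartheta\rangle)$ gives, for $\vartheta\in\mathbb S$,
$$\frac{d\nu_\vartheta}{d\nu_0}(z)\ge\exp\big(\sqrt{2/\pi}\,\langle z,\vartheta\rangle-s^2/2\big).\tag{5}$$

Let $\hat\nu$ be the empirical law of the received vectors. Call $\vartheta\in\mathbb S$ *consistent* if
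$$\hat\nu(A)\ge(1-\alpha)\nu_\vartheta(A)-\frac1{4L}$$
for every intersection $A$ of at most $L$ open half-spaces. These sets have VC dimension $O(dL\ln L)$ [19], and $dL^3\ln L=o(n)$. Under $H_1$, the honest reports alone therefore make the true $\theta$ consistent, with probability tending to one.

Suppose that $\vartheta_1,\dots,\vartheta_L$ are consistent and pairwise more than $\eta$ apart. Let $A_j$ be the set of $z$ for which $\langle z,\vartheta_j\rangle$ is strictly the largest. Sudakov's inequality [18] gives $\mathbb E\max_j\langle G,\vartheta_j\rangle\ge c_0\eta\sqrt{\ln L}$ for $G\sim\gamma_0$ and a universal $c_0>0$. Using (5), Jensen's inequality and $\mathbb E|G|\le\sqrt d$, we get
$$\sum_j\nu_{\vartheta_j}(A_j)\ge\exp\Big(c_0\eta\sqrt{\frac{2b\ln L}{\pi d}}-\frac{s^2}2\Big)\ge3$$
once $K_2$ is large enough. Then $1\ge\sum_j\hat\nu(A_j)\ge3(1-\alpha)-1/4>1$, a contradiction.

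Hence a maximal $\eta$-separated set of consistent points has fewer than $L$ elements. If $\theta$ is consistent, one of them is within $\eta$ of $\theta$.

*Second round.* The remaining sensors form $L$ fixed groups of size $\lfloor n/L\rfloor$. Each listed $\vartheta$ is sent to its own group, whose members report whether $\langle X,\vartheta\rangle/s>\mu/2$. The FC decides $H_1$ if some group has a majority of ones.

Under $H_0$, and under $H_1$ when $|\vartheta-\theta|\le\eta$, a member is honest and correct with probability at least $(1-\alpha)\Phi(\mu/2)>1/2$. Since $n/L\gg d+\ln L$, the VC inequality makes all these majorities correct, uniformly in $\vartheta$, with probability tending to one. ∎

Lemma 4 also applies to Byzantines that have no information at all.

**Corollary 1.** *In a parallel network with $N\ge d^2$ and $b\ln N\le K_1d$, Byzantines that share a secret seed, observe nothing and never communicate can force an error probability of at least $P_0P_1-o(1)$.*

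*Proof.* With probability $P_0$, every Byzantine reports from its $W_q$. With probability $P_1$, they draw a fictitious $\theta$ and use (2), with $p=q_0$, to imitate $(1-\alpha)q_\theta+\alpha W_q$. The first mode under $H_1$ and the second under $H_0$ each occur with probability $P_0P_1$. By Lemma 4, their report laws differ by at most $4/N$. ∎

### D. Illustrative Examples

Let $s=1$. If the signal were known, one-bit sensors would tolerate every $\alpha<\alpha^*(\infty)\approx0.277$. For an unknown signal, Theorem 1 gives the following asymptotic thresholds.

| $\alpha$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| Critical $(b+\log_2N)/d$ | 0.013 | 0.059 | 0.376 | 0.978 |

With 10% Byzantines, a one-bit network needs about $2^{0.059d}$ sensors, against order $d$ with none. A network of polynomial size needs about $0.059d$ bits per sensor.

Now take $N=d^3$ and $b=\lceil d/\sqrt{\ln d}\,\rceil$. Without feedback, every $\alpha>0$ blinds the FC. With one round of feedback, every $\alpha<\alpha^*(\infty)$ is tolerated.

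Finally, for fixed $r>0$ and $s\to\infty$, the threshold $\alpha^*(r)$ tends to the value $1/2$ found in [4].

## V. Discussion and Future Work

When the signal is unknown, bandwidth limits how many Byzantines a network can survive. For parallel networks in high-dimensional Gaussian noise, we found this limit and the optimal error exponent over all quantizers and fusion rules. With feedback, we identified the scale $b\ln N\asymp d$, but the constants in Theorem 3 do not match. Theorems 1 and 2 come with no rate of convergence in $d$, and our fusion rules are not computationally efficient. The sharp constant with feedback, efficient schemes and non-Gaussian noise remain open.

## Appendix A: Proof of Lemma 2

Let $G\sim\gamma_0$ be independent of everything else. Call a finitely supported random vector $X$ *$\lambda$-regular* if $X'=X+\sqrt\lambda\,G$ satisfies
$$\operatorname{Var}g(X')\le2\lambda\,\mathbb E|\nabla g(X')|^2\quad\text{for every polynomial }g.\tag{6}$$
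This property is invariant under translation. Taking $g$ linear shows that $\operatorname{Cov}X\preceq\lambda I$.

**Lemma 5.** *For every finitely supported $X$ and every $\lambda>0$, there is a finite-valued $V$ with $I(X;V)\le\mathbb E|X|^2/\lambda$ such that $X$ is $\lambda$-regular given each value of $V$.*

*Proof.* For a law $p$ on the support of $X$, put $\Psi(p)=2I_p(X;X')-H(p)$. This function is continuous, so the convex hull of its graph is compact. Hence some finite decomposition $\sum_vw_vp_v$ of the law of $X$, with all $w_v>0$, minimizes $\sum_vw_v\Psi(p_v)$. Let $V$ be its index. Comparison with the trivial decomposition gives
$$I(X;V)\le2I(X;X')\le\mathbb E|X|^2/\lambda.$$

Now condition on $V=v$, and let $\mathbb Ef(X)=0$. For small $\varepsilon$, let $B$ equal $\pm1$ with conditional probabilities $(1\pm\varepsilon f(X))/2$. Splitting $p_v$ according to $B$ cannot lower the minimum, so $2I(B;X')\le I(B;X)$. Comparing the terms of order $\varepsilon^2$ gives
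$$\mathbb E\big(\mathbb E[f(X)|X']\big)^2\le\tfrac12\mathbb Ef(X)^2.$$

Given $g$ with $\mathbb Eg(X')=0$, take $f(X)=\mathbb E[g(X')|X]$. Then $\mathbb Ef^2=\mathbb E\big[g\,\mathbb E[f|X']\big]$, and Cauchy–Schwarz yields $\mathbb Ef^2\le\frac12\mathbb Eg^2$. Since $\mathbb Eg^2=\mathbb Ef^2+\mathbb E\operatorname{Var}(g|X)$, we get $\mathbb Eg^2\le2\,\mathbb E\operatorname{Var}(g|X)$. The Gaussian Poincaré inequality bounds the right side by $2\lambda\,\mathbb E|\nabla g|^2$. ∎

**Lemma 6.** *Fix $\lambda>0$ and $t\in\mathbb R$. Let $X,Y\in\mathbb R^d$ be independent, centered and $\lambda$-regular, with covariances $\Sigma,\Gamma$. Put $\sigma^2=\operatorname{tr}(\Sigma\Gamma)/d$. Uniformly over such pairs, as $d\to\infty$,*
$$\mathbb E\Big|\mathbb E\big[e^{it\langle X,Y\rangle/\sqrt d}\,\big|\,Y\big]-e^{-t^2\sigma^2/2}\Big|^2\to0.$$

*Proof.* We first bound the cumulant tensors $\kappa_m$ of $X'$ in Hilbert–Schmidt norm. Let $\Lambda(h)=\ln\mathbb Ee^{\langle h,X'\rangle}$. For a symmetric tensor $T$ of order $m$, define the Appell polynomial
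$$A_T(x)=\big\langle T,\nabla_h^m e^{\langle h,x\rangle-\Lambda(h)}\big\rangle\big|_{h=0}.$$
For $m\ge1$, differentiating the generating function gives
$$\mathbb EA_T(X')=0,\qquad \partial_jA_T=mA_{T(j,\cdot)},\qquad \mathbb E[X'_jA_T(X')]=\langle T,\kappa_{m+1}(j,\cdot)\rangle.$$
The first two identities, (6) and induction give $\mathbb EA_T(X')^2\le(2\lambda)^m(m!)^2\|T\|^2$. In the third, take $T=\kappa_{m+1}(j,\cdot)$, apply Cauchy–Schwarz with $\mathbb E(X'_j)^2\le2\lambda$, and sum over $j$. This yields
$$\|\kappa_{m+1}\|^2\le(2\lambda)^{m+1}(m!)^2\,d.$$
The cumulants of $X$ and $X'$ agree from order three on, and $\Sigma\preceq\lambda I$. So each cumulant tensor of $X$ has norm $O(\sqrt d)$, and likewise for $Y$.

Now expand $\mathbb E\langle X,Y\rangle^n=\langle\mathbb EX^{\otimes n},\mathbb EY^{\otimes n}\rangle$ by the moment–cumulant formula. The terms are indexed by pairs $\mathcal P,\mathcal Q$ of partitions of $\{1,\dots,n\}$ without singletons. They are of three kinds.

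- If either partition is not a pairing, Cauchy–Schwarz bounds the term by $O(d^{(|\mathcal P|+|\mathcal Q|)/2})=O(d^{(n-1)/2})$.
- Two distinct pairings give a product of at most $n/2-1$ traces $\operatorname{tr}(\Sigma\Gamma)^j$, each $O(d)$.
- Two equal pairings give $(\sigma^2d)^{n/2}$.

Hence the moments of $\langle X,Y\rangle/\sqrt d$ differ from those of $\mathcal N(0,\sigma^2)$ by $o(1)$. Since $\sigma\le\lambda$, we can apply the method of moments along subsequences where $\sigma$ converges. It shows that $\chi(Y):=\mathbb E[e^{it\langle X,Y\rangle/\sqrt d}|Y]$ has mean $e^{-t^2\sigma^2/2}+o(1)$, uniformly.

The difference of two independent copies of $X$ has covariance $2\Sigma$ and cumulant norms at most twice as large. The same argument therefore gives $\mathbb E|\chi(Y)|^2=e^{-t^2\sigma^2}+o(1)$, and the claim follows. ∎

*Proof of Lemma 2.* Put $r=R+S$. Suppose that, along a sequence of dimensions, there are quantizers $q$ and sets $\mathcal B\subset\mathbb S$ of measure above $e^{-Sd}$ on which $e_\pi(q_0,q_\theta)<e_\pi(\mu)$.

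Let $X\sim\gamma_0$ and $U\sim q(\cdot|X)$. Independently, let $Y$ have law $\gamma_0$ conditioned on $\theta:=sY/|Y|\in\mathcal B$. Then $|Y|^2$ is chi-square with $d$ degrees of freedom, and $Z=\langle X,Y\rangle/|Y|$ is standard normal. Let $F=F(U,\theta)\in\{0,1\}$ be the Bayes decision between $q_0$ and $q_\theta$. Since $d\gamma_\theta/d\gamma_0=e^{sZ-s^2/2}$,
$$\mathbb E\big[\pi F+(1-\pi)(1-F)e^{sZ-s^2/2}\big]\le e_\pi(\mu).\tag{7}$$

*Step 1: conditioning.* Let $\lambda=\lambda_d\to\infty$ so slowly that the conclusion of Lemma 6 still holds for every rational $t$. Choose finite-valued functions $\hat X$ of $X$ and $\hat Y$ of $Y$ within $1/d$ of them in $L^4$.

Apply Lemma 5 to $\hat Y$, and call the resulting index $V_1$. Put $\bar y=\mathbb E[\hat Y|V_1]$ and $J=\lfloor\langle\hat X,\bar y\rangle\rfloor$. Apply Lemma 5 to the law of $\hat X$ given each value of $(U,V_1,J)$, and call the index $V_2$. Let $\Omega=(U,V_1,J,V_2)$.

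The index $V_1$ is generated from $Y$ alone, and $(U,J,V_2)$ from $(X,V_1)$ alone. So $X$ and $Y$ are independent given $\Omega$, and the law of $Y$ given $\Omega$ is its law given $V_1$. Both $\hat X$ and $\hat Y$ are thus $\lambda$-regular given $\Omega$.

The integer $J$ has $\mathbb E|J|=O(d)$, so $H(J)=O(\ln d)$. Also $I(X;V_1|U)=0$. Therefore
$$I(Y;\Omega)=o(d),\qquad I(X;\Omega|U)\le H(J)+O(d/\lambda)=o(d).\tag{8}$$

*Step 2: the remaining variance.* Let $\Sigma,\Gamma$ be the covariances of $X,Y$ given $\Omega$. A Gaussian law maximizes entropy for a given covariance, so
$$\ln\det\Sigma\ge\mathbb E[|X|^2|\Omega]-d-2D(P_{X|\Omega}\|\gamma_0).$$
The first two terms sum to $o_P(d)$. Since $dP_{X|U}/d\gamma_0\le1/q_0(U)$,
$$D(P_{X|\Omega}\|\gamma_0)\le D(P_{X|\Omega}\|P_{X|U})+\ln(1/q_0(U)).$$
The first term on the right is $o_P(d)$ by (8). The second exceeds $b\ln2+\sqrt d$ with probability at most $e^{-\sqrt d}$. Hence $\ln\det\Sigma\ge-2Rd-o_P(d)$.

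In the same way, $dP_Y/d\gamma_0\le e^{Sd}$ gives $\ln\det\Gamma\ge-2Sd-o_P(d)$. By the arithmetic–geometric mean inequality,
$$\sigma^2:=\operatorname{tr}(\Sigma\Gamma)/d\ge(\det\Sigma\det\Gamma)^{1/d}\ge e^{-2r}-o_P(1).\tag{9}$$
Note that $\sigma$ is the conditional $L^2$ norm of $\langle X-\mathbb E[X|\Omega],Y-\mathbb E[Y|\Omega]\rangle/\sqrt d$. By Hölder's inequality, the corresponding quantity $\hat\sigma$ for $\hat X,\hat Y$ satisfies $\|\sigma-\hat\sigma\|_2=O(1/d)$.

*Step 3: the Gaussian component.* Put $\bar x=\mathbb E[\hat X|\Omega]$ and $M=\langle\bar x,\hat Y\rangle/\sqrt d$. Since $\Omega$ includes $J$, we have $|\langle\hat X-\bar x,\bar y\rangle|\le1$. Also $Z-\langle\hat X,\hat Y\rangle/\sqrt d\to0$ in $L^2$. Hence
$$Z-M-\langle\hat X-\bar x,\hat Y-\bar y\rangle/\sqrt d\to0\quad\text{in }L^2.$$
The variable $M$ is a conditional expectation of $\langle\hat X,\hat Y\rangle/\sqrt d$, so it is bounded in $L^2$. By the last display, so is $\hat\sigma$. Lemma 6, applied given $\Omega$, shows for rational $t$ that
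$$\mathbb E[e^{it(Z-M)}|\Omega,Y]-e^{-t^2\hat\sigma^2/2}\to0\quad\text{in }L^1.\tag{10}$$

Pass to a subsequence on which $(F,M,\hat\sigma,Z)$ converges in law to $(F_*,M_*,\sigma_*,Z_*)$. The first three coordinates are functions of $(\Omega,Y)$, so we may multiply (10) by any bounded continuous function of them and take limits. This shows that, given $(F_*,M_*,\sigma_*)$, the variable $Z_*$ has law $\mathcal N(M_*,\sigma_*^2)$.

By (9), $\sigma_*\ge e^{-r}$ almost surely. We can therefore write $Z_*=M'+e^{-r}\xi$, where $\xi$ is standard normal and independent of $(F_*,M')$. Since $Z_*$ is standard normal, characteristic functions show that $M'\sim\mathcal N(0,\rho(r)^2)$.

*Step 4: conclusion.* The law of $Z$ does not depend on $d$, so the integrands in (7) are uniformly integrable. After integrating out $\xi$, the left side of (7) converges to
$$\mathbb E\big[\pi F_*+(1-\pi)(1-F_*)e^{sM'-s^2\rho(r)^2/2}\big]\ge\mathbb E\min\big\{\pi,(1-\pi)e^{sM'-s^2\rho(r)^2/2}\big\}=e_\pi(s\rho(r)).$$
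This exceeds $e_\pi(\mu)$, contradicting (7). ∎

## Appendix B: Proof of Lemma 3

Suppose first that $R>0$. Observe that
$$\rho(S)^2+\rho(R)^2(1-\rho(S)^2)=\rho(R+S)^2.$$
We can thus choose $R'\in(0,R)$, $a\in(\rho(R'),1)$ and $S'\in[0,S)$, with $S'=0$ if $S=0$, so that
$$s^2\big[a^2\rho(S')^2+\rho(R')^2(1-\rho(S')^2)\big]\ge\mu^2.\tag{11}$$

*Quantizers.* Each sensor has an independent uniform unit vector $v$. Let $A$ be the symmetric matrix with eigenvalue $a$ on $v$ and $\rho(R')$ on $v^\perp$. The sensor aims to convey
$$Y=AX+(I-A^2)^{1/2}G,$$
which has law $\gamma_{A\theta}$ when $X\sim\gamma_\theta$. It does so by rejection sampling, as in [20].

Let $\ell(x,y)$ be the density of $Y$ given $X=x$ with respect to $\gamma_0$, and put $\ell_0=e^{(R+R')d/2}$. The sensor scans its own $2^b$ public codewords, drawn independently from $\gamma_0$. It accepts a codeword $y$ with probability $\min\{1,\ell(X,y)/\ell_0\}$. It sends the first accepted index, or index 1 if there is none.

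Let $w=\int\min(\ell,\ell_0)\,d\gamma_0\le1$. Given $X$, the density of the selected codeword is at least
$$w^{-1}\big(1-e^{-w2^b/\ell_0}\big)\min(\ell,\ell_0)\ge\big(1-e^{-2^b/\ell_0}\big)\min(\ell,\ell_0).$$
Its law is therefore within $e^{-2^b/\ell_0}+\Pr\{\ell(X,Y)>\ell_0\}$ of $\gamma_{A\theta}$ in total variation. This is $o(1)$, uniformly in $v$ and $|\theta|\le s$, because
$$\ln\ell(X,Y)=-\tfrac12\ln\det(I-A^2)+\tfrac12(|Y|^2-|G|^2)=R'd+O_P(\sqrt d).$$

*Fusion rule.* Take an $\eta$-net of $\mathbb S$ with at most $(1+2s/\eta)^d$ points. A sensor is *aligned* with a net point $\vartheta$ if $|\langle v,\vartheta\rangle|\ge s\rho(S')$. By (11), this implies $|A\vartheta|\ge\mu$.

For fixed $t\in[0,1)$, the cap $\{v:\langle v,\vartheta\rangle\ge st\}$ has measure $(1-t^2)^{d/2}e^{o(d)}$. So for large $d$, alignment has probability at least $e^{-Sd}$. When $S=0$ it is certain.

For each $\vartheta$, an aligned sensor that reports the codeword $y$ receives the score
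$$\psi\big(\langle y,A\vartheta\rangle/|A\vartheta|-\mu/2\big).$$
Other sensors score zero. The FC decides $H_1$ if the total score of some $\vartheta$ is positive.

*Error probability.* Under $H_0$, replace the score of every aligned Byzantine by its maximum $k$. The scores are then i.i.d. By (4), an aligned sensor has
$$\mathbb E\,e^{\mu\cdot\mathrm{score}/2}\le e^{-C(\alpha,\mu)}+o(1).$$
Under $H_1$, consider the net point nearest to $\theta$, and replace aligned Byzantine scores by $-k$. For an honest aligned sensor, the argument of $\psi$ is within $o(1)$ in total variation of a unit-variance normal with mean at least $\mu/2-\eta$. By (4) and symmetry, an aligned sensor has
$$\mathbb E\,e^{-\mu\cdot\mathrm{score}/2}\le e^{-C(\alpha,\mu)}+\eta e^{\mu k/2}+o(1).$$
Given $c<C(\alpha,\mu)$, both bounds are at most $e^{-c}$ for small $\eta$ and large $d$. Averaging over alignment, each sensor contributes a factor of at most $1-e^{-Sd}(1-e^{-c})$. Markov's inequality and a union bound over the net complete this case.

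If $R=0$, each sensor sends the single bit $\mathbf 1\{\langle v,X\rangle>\mu/2\}$. It is aligned with $\vartheta$ if $\langle v,\vartheta\rangle\ge\mu$. Since $\mu<s\rho(S)$, this has probability at least $e^{-Sd}$ for large $d$. Aligned sensors score $\pm1$ according to their bit. Under $H_0$, and for the nearest net point under $H_1$, an aligned sensor is honest and correct with probability at least $p=(1-\alpha)\Phi(\mu/2-\eta)$. For small $\eta$ we have $p>1/2$, and the same argument applies with $e^{-c}=2\sqrt{p(1-p)}$. ∎

## Appendix C: Proof of Lemma 4

We use concentration on the sphere [21]. If $f$ is $L$-Lipschitz and $\theta$ is uniform on $\mathbb S$, then
$$\mathbb E\,e^{t(f-\mathbb Ef)}\le\exp\frac{t^2L^2s^2}{2(d-1)}\quad\text{for all }t\in\mathbb R.\tag{12}$$

Fix a message $u$. Put $p(\theta)=q_\theta(u)$, $\bar q(u)=\mathbb E_\theta\,p(\theta)$ and $h=2^{-b}$. Messages with $p\equiv0$ can be ignored.

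The vector $\nabla p/p$ is the conditional mean of the noise $X-\theta$ given $u$. That conditional law has density at most $1/p$ with respect to $\gamma_0$. Any law with mean $m$ has divergence at least $|m|^2/2$ from $\gamma_0$. Hence $|\nabla p|\le p\sqrt{2\ln(1/p)}$. For $f=\ln(p+h)$, this gives
$$|\nabla f|^2\le2\Big(\frac p{p+h}\Big)^2\ln\frac1p\le2b.$$
The last step is immediate for $p\ge h$. For $p=xh$ with $x<1$, the middle expression is at most $\frac12b\ln2+2x^2\ln(1/x)\le2b$.

Put $\varepsilon=\beta/3$ and $v=2bs^2/(d-1)$. Since $b/d\le K_1/\ln N\to0$, we have $v\le\varepsilon/2$ for large $d$. Let
$$\zeta=\frac{e^f}{\mathbb Ee^f}=\frac{p+h}{\bar q(u)+h}.$$
By (12), $0\le\ln\mathbb Ee^f-\mathbb Ef\le v/2$ and $\mathbb E(\zeta-1)^2\le e^{2v}-1\le2$.

If $|\zeta-1|>\varepsilon$, then $|\ln\zeta|>\varepsilon/2$, and so $|f-\mathbb Ef|>\varepsilon/4$. By (12), this has probability at most $2e^{-\varepsilon^2/(32v)}$. Cauchy–Schwarz now gives $\mathbb E(|\zeta-1|-\varepsilon)_+\le2e^{-\varepsilon^2/(64v)}$. Multiplying by $\bar q(u)+h$ and summing over $u$, we obtain, for large $d$,
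$$\mathbb E_\theta\sum_u\big(|q_\theta(u)-\bar q(u)|-\varepsilon(\bar q(u)+h)\big)_+\le4\exp\Big(-\frac{\beta^2(d-1)}{1152\,s^2b}\Big)\le\frac4{N^2}.$$

It remains to compare $\bar q$ with $q_0$. For independent uniform $\theta,\theta'$, the chi-square divergence of $\mathbb E_\theta\gamma_\theta$ from $\gamma_0$ is $\mathbb Ee^{\langle\theta,\theta'\rangle}-1$. This tends to zero by (12). So for large $d$, every quantizer has $\sum_u|\bar q(u)-q_0(u)|\le\beta/3$.

The measure $\varepsilon(\bar q+h)+|\bar q-q_0|$ then has mass at most $\beta$. Choose a law $W_q$ such that $\beta W_q$ dominates it. The triangle inequality completes the proof. ∎

## References

[1] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

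[3] A. Rawat, P. Anand, H. Chen, and P. K. Varshney, "Collaborative spectrum sensing in the presence of Byzantine attacks in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Asymptotic analysis of distributed Bayesian detection with Byzantine data," arXiv:1408.3434, 2014.

[5] J. Acharya, C. L. Canonne, and H. Tyagi, "Distributed signal detection under communication constraints," in *Proc. COLT*, 2020.

[6] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," arXiv:2202.00968, 2022.

[7] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," arXiv:1909.09630, 2019.

[8] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," arXiv:2104.10740, 2021.

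[9] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," arXiv:1009.3460, 2010.

[10] H. Jiang, Y. T. Lee, and S. S. Vempala, "A generalized central limit conjecture for convex bodies," arXiv:1909.13127, 2019.

[11] R. Anselm, M. Ding, D. Gilboa, and S. Grewal, "Optimal and verifiable quantum advantages in communication complexity," arXiv:2610.05585, 2026, Lemma 4.3.

[12] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, 2018.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[14] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

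[15] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[16] Z. Chen, S. Compton, D. Kane, and J. Li, "High-accuracy list-decodable mean estimation," preprint, 2025.

[17] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[20] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
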